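\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\G}{\mathbb{G}}

\title{Multiplying out the remainder: a short proof of efficiency\\ for recanting-twin estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recanting-twin effects decompose an average treatment effect along causal paths when a confounder of the mediator and the outcome is itself affected by the exposure. The main theorem of \citet{vo} states that a bias-corrected plug-in estimator of these effects is asymptotically normal and attains the non-parametric efficiency bound. Its proof rests on four separate derivations of an influence function and of its remainder. We replace them by one identity, obtained by multiplying out a product of at most four factors. Applied to the estimated nuisance parameters, the identity shows that the remainder is of second order. Applied to a perturbation of the data distribution, it gives the efficiency bound. The proof needs no case distinctions, recursion or auxiliary data, and it allows continuous mediators, unbounded outcomes and unbounded weights. We also show by an example that the normal limit can fail without consistency of the nuisance estimator, a condition that the original statement leaves implicit.
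\end{abstract}

\section{Introduction}

Mediation analysis asks how much of the effect of an exposure on an outcome travels along each causal path. Natural direct and indirect effects \citep{rg,pearl} give the classical answer, but they are generally not identified when the exposure affects a confounder of the mediator and the outcome \citep{avin}. \citet{diaz} restored identification by replacing this confounder, on selected paths, by an independent draw from its distribution. \citet{vo} called the draw a \textit{recanting twin} and developed estimators of the resulting effects. Their Theorem~1 asserts that these estimators are asymptotically normal and efficient.

The empirical process argument behind that theorem is standard. The work lies in showing that the correction added to the plug-in estimator is the efficient influence function, and that it leaves a second-order remainder. \citet{vo} do this separately for four families of parameters. Each time they differentiate the parameter as though the data were discrete, and then add, subtract and pair terms until the first-order ones cancel. The four calculations produce eighteen remainder terms.

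More systematic methods are available. For nested regressions one can work recursively, with one regression and one weight at each level \citep{rrb,cnss,balkus}, and \citet{jung} give doubly robust estimators for a broad class of sum-product functionals. The closest work is that of \citet{liu}, who express recanting-twin effects through two nested regressions, of depths three and four. To do so they add to each observation a conditionally independent copy of the confounder, so their estimator and their efficiency bound refer to augmented data. Another route is the chain rule of \citet{luedtke}, which requires writing the parameter as a composition of Hilbert-valued maps and establishing the differentiability of each.

In this paper we give a direct proof for the original estimator. First, we observe that every target is the integral of a product, and that the mean of the corrected estimating function consists of the constant and linear terms in the expansion of this product, up to weights. The remainder can then be read off. The order of the factors plays no role, and a factor that occurs twice needs no special treatment. Second, we obtain efficiency from the same identity, because a small perturbation of the distribution changes every conditional law by a small \emph{relative} amount. No nuisance parameter is differentiated, and no limit is taken under an integral.

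Several ingredients are borrowed. The influence functions are those of \citet{vo}, who also compute the means of their summands case by case. Their common form is the one suggested by the product rule \citep{kennedy,hines}. Certifying an influence function through a second-order expansion is a known device \citep{kennedy,kbw}, and our last step is the usual analysis of a one-step estimator \citep{pfanzagl,vdv}. What we add is the short argument between these points.

Section~\ref{sec:prelim} puts the target parameters in a common form. Section~\ref{sec:est} defines the estimator and states the identity and the theorem. Section~\ref{sec:cons} examines the consistency condition, and Section~\ref{sec:disc} discusses the scope of the argument. The whole proof is in Appendix~\ref{app:proofs}, and Appendix~\ref{app:comp} contains two complements.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent copies of $O=(W,A,Z,M,Y)\sim\P$, consisting of covariates, a binary exposure, intermediate confounders, mediators and a real outcome. We write $\P_n$ for the empirical distribution and $\P g=\int g\,d\P$. As in \citet{vo}, densities are positive: given $W$, the vector $(A,Z,M)$ has a positive density $p$ with respect to counting measure for $A$ and $\sigma$-finite measures $dz$ and $dm$. All densities and regressions below are conditional on $W$, which we usually omit from the notation.

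The recanting-twin effects are contrasts of seven counterfactual means. The theorem concerns their identification formulas \citep[equation (6)]{vo}, each of which has the form
\begin{equation}\label{eq:theta}
\theta=\theta(\P)=\E\int f_1\cdots f_K\,du ,
\end{equation}
with the factors listed in Table~\ref{tab}. An integral over no variables is the integrand itself, and an empty product is one.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
$\theta$ & $u$ & $f_1,\ldots,f_K$\\
\midrule
$\E(Y_{S_0})$ & none & $\E(Y\mid 1)$\\
$\E(Y_{S_1})$ & $(z,m)$ & $p(z,m\mid 1),\ \E(Y\mid 0,z,m)$\\
$\E(Y'_{S_1})$ & $(z,m)$ & $p(z\mid 1),\ p(m\mid 1),\ \E(Y\mid 0,z,m)$\\
$\E(Y'_{S_2})=\E(Y''_{S_2})$ & $(z,m)$ & $p(z\mid 0),\ p(m\mid 1),\ \E(Y\mid 0,z,m)$\\
$\E(Y''_{S_3})$ & $(z,z',m)$ & $p(z\mid 0),\ p(z'\mid 0),\ p(m\mid 1,z'),\ \E(Y\mid 0,z,m)$\\
$\E(Y_{S_3})$ & $(z,m)$ & $p(z\mid 0),\ p(m\mid 1,z),\ \E(Y\mid 0,z,m)$\\
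$\E(Y_{S_4})$ & none & $\E(Y\mid 0)$\\
\bottomrule
\end{tabular}
\caption{The target parameters. The number after a conditioning bar is the value of $A$.}
\label{tab}
\end{table}

Thus $\theta$ is the mean of an outcome generated by drawing $W$, then $u$ from the density $f_1\cdots f_{K-1}$, and then $Y$. We take this mean to exist. Writing $\bar f_k$ for $f_k$ with $|Y|$ in place of $Y$, so that $\bar f_k=f_k$ for $k<K$, this says that
\begin{equation}\label{eq:exists}
\bar\theta=\E\int \bar f_1\cdots\bar f_K\,du<\infty .
\end{equation}

One notation serves for all factors. The factor $f_k$ conditions on $A=a_k$ and on a vector $H_k$, which is empty, $Z$ or $(Z,M)$. For $k<K$ it is the density of a variable $V_k$, and we set $Y_k=1$. For $k=K$ we let $V_K$ be empty and set $Y_K=Y$. For instance, $p(m\mid 1,z')$ has $a_k=1$, $H_k=Z$ and $V_k=M$. We regard $f_k$ as a function of the corresponding coordinates $(h_k,v_k)$ of $u$. By the definition of a conditional density or mean,
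\begin{equation}\label{eq:factor}
\E\{Y_k\,c(H_k,V_k)\mid A=a_k,H_k=h,W\}=\int c(h,v)f_k(h,v)\,dv
\end{equation}
for every function $c$, possibly depending on $W$, for which the left side exists. Finally, let $\pi_k(h)$ be the density of $(A,H_k)$ at $(a_k,h)$ given $W$.

\section{Estimation of recanting-twin effects}\label{sec:est}

The nuisance parameter is $\eta=(f_k,\pi_k)_{k\le K}$. Let $c_k(h_k,v_k)$ be the integral of $\prod_{j\ne k}f_j$ over the coordinates of $u$ that do not occur in $f_k$. We correct the integral in (\ref{eq:theta}) by one weighted residual for each factor:
\begin{equation}\label{eq:D}
D(O;\eta)=\int\prod_j f_j\,du+\sum_{k=1}^K\frac{I(A=a_k)}{\pi_k(H_k)}
\Big\{Y_k\,c_k(H_k,V_k)-\int c_k(H_k,v)f_k(H_k,v)\,dv\Big\}.
\end{equation}
A \emph{candidate} $\eta^*=(f_k^*,\pi_k^*)_{k\le K}$ is any list of functions with the same arguments, with $\pi_k^*>0$, for which these integrals exist. Its components need not come from a common distribution. Let $\theta(\eta^*)$ be the plug-in value of (\ref{eq:theta}), and put $\phi(O;\eta^*)=D(O;\eta^*)-\theta(\eta^*)$. These are the functions $\phi$ of \citet{vo}, as Appendix~\ref{app:match} spells out.

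Given an estimate $\hat\eta$, their estimator and their remainder are
\begin{equation}\label{eq:defs}
\begin{aligned}
\hat\theta_1&=\theta(\hat\eta)+\P_n\phi(\cdot;\hat\eta)=\P_nD(\cdot;\hat\eta),\\
R(\eta,\eta^*)&=\theta(\eta^*)-\theta+\P\phi(\cdot;\eta^*)=\P D(\cdot;\eta^*)-\theta .
\end{aligned}
\end{equation}
The plug-in value cancels from both, so it does not matter how the distribution of $W$ is estimated. The following identity carries the proof.

\begin{lemma}[Exact remainder]\label{lem}
For a candidate $\eta^*$, put $\Delta_k=f_k-f_k^*$ and $r_k=\pi_k/\pi_k^*$. If $\E\int(1+\sum_kr_k)\prod_j(\bar f_j+|f_j^*|)\,du<\infty$, then
\begin{equation}\label{eq:R}
R(\eta,\eta^*)=\E\int\Big\{\sum_k(r_k-1)\Delta_k\prod_{j\ne k}f_j^*
-\sum_{|J|\ge2}\ \prod_{j\in J}\Delta_j\prod_{j\notin J}f_j^*\Big\}\,du ,
\end{equation}
where $J$ ranges over subsets of $\{1,\ldots,K\}$. In particular, every term contains at least two of the errors $r_k-1$ and $\Delta_k$.
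\end{lemma}

Efficiency has its usual meaning \citep[Section~25.3]{vdv}. For bounded $s$ with $\P s=0$, consider the submodel $d\P_t=(1+ts)\,d\P$. These scores are dense among the mean-zero functions in $L_2(\P)$, which form the non-parametric tangent space. The \emph{efficient influence function} is the mean-zero $g\in L_2(\P)$ for which $\frac{d}{dt}\theta(\P_t)|_{t=0}=\P(gs)$ for all such $s$. The \emph{efficiency bound} is the supremum of the Cram\'er--Rao bounds $\{\P(gs)\}^2/\P s^2$, and it equals $\P g^2$ by the Cauchy--Schwarz inequality and density.

We call $\hat\eta$ \emph{consistent} if $\Var\{\phi(O;\hat\eta)-\phi(O;\eta)\}=o_P(1)$, where the variance is over a new observation $O$ with $\hat\eta$ held fixed.

\begin{theorem}[Asymptotic normality and efficiency]\label{thm}
Let $\theta$ be any parameter in Table~\ref{tab}, and let $\zeta^2=\Var\{\phi(O;\eta)\}$. Suppose that
\begin{itemize}
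\item[(i)] $R(\eta,\hat\eta)=o_P(n^{-1/2})$, and
\item[(ii)] $\phi(\cdot;\eta)$ and $\phi(\cdot;\hat\eta)$ belong to a fixed $\P$-Donsker class.
\end{itemize}
Then $\phi(\cdot;\eta)$ is the efficient influence function of $\theta$, the non-parametric efficiency bound is $\zeta^2$, and
\[
\hat\theta_1=\theta+\frac1n\sum_{i=1}^n\phi(O_i;\eta)+\rho_n,\qquad \rho_n=O_P(n^{-1/2}).
\]
If $\hat\eta$ is consistent, then $\rho_n=o_P(n^{-1/2})$ and $\sqrt n(\hat\theta_1-\theta)\xrightarrow{D}N(0,\zeta^2)$.
\end{theorem}

This is Theorem~1 of \citet{vo}, with two points made precise. Their statement displays $\rho_n=o_P(1)$, which holds under (i) and (ii) but is too weak to give a limit distribution. It also does not list consistency of $\hat\eta$, although the surrounding text considers estimators that converge to $\eta$. Section~\ref{sec:cons} shows that the normal limit is false if consistency is dropped.

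Lemma~\ref{lem} also yields the usual sufficient condition for (i). Suppose that $dz$ and $dm$ are finite measures, and that $\bar f_k$, $\hat f_k$, $\pi_k$ and $1/\hat\pi_k$ are bounded by a constant. In each term of (\ref{eq:R}), keep two errors, bound the other factors, and apply the Cauchy--Schwarz inequality. With norms in $L_2(\P_W\times du)$, this gives
\[
|R(\eta,\hat\eta)|\le C\Big\{\sum_k\|\hat\pi_k-\pi_k\|\,\|\hat f_k-f_k\|+\sum_{j<k}\|\hat f_j-f_j\|\,\|\hat f_k-f_k\|\Big\}.
\]
Hence (i) holds when all errors are $o_P(n^{-1/4})$. If $p(a,z,m)$ is bounded away from zero, $L_2(\P)$ norms may be used instead. None of these bounds is needed for the theorem itself.

\section{The role of consistency}\label{sec:cons}

A single example shows, for all seven parameters, that (i) and (ii) alone do not give the stated normal limit. Let $W$ be constant and let $A,Z,M,Y$ be independent, with $A,Z,M$ uniform on $\{0,1\}$ and $Y$ uniform on $\{-1,1\}$. For every $n$, let $\hat\eta$ be the nuisance parameter of the distribution that differs from this one only in giving probability $1/4$ to $A=a_K$. Then $\hat f_K=f_K=0$, so $\theta=0$ and only the last summand of (\ref{eq:D}) survives:
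\[
\phi(O;\eta)=2I(A=a_K)Y,\qquad \phi(O;\hat\eta)=4I(A=a_K)Y .
\]
Here $R(\eta,\hat\eta)=0$, and two bounded functions form a Donsker class. Yet $\sqrt n(\hat\theta_1-\theta)$ converges to $N(0,8)$, whereas $\zeta^2=2$.

The missing condition is mild. \citet{vo} implement their estimator for categorical $Z$ and $M$. In that setting, given (ii), it is enough that the estimated nuisance functions, evaluated at a new $W$, converge in probability to the true ones. No rate or bound is required (Appendix~\ref{app:cons}).

\section{Discussion}\label{sec:disc}

The proof uses only the product form (\ref{eq:theta}), the integrability (\ref{eq:exists}), and the fact that each factor is a conditional density or mean. It never looks at an individual row of Table~\ref{tab}. It therefore applies to other formulas of this form, including those with further mediators or further twins. The expansions of $\theta(\P_t)$ and of $\hat\theta_1$ are preserved under linear combinations, so the conclusions extend to the path-specific effects and to the contrast that measures intermediate confounding.

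Our results concern estimation only, and the causal reading of the parameters rests on the identification assumptions of \citet{vo}. When $Z$ or $M$ is high-dimensional, the integrals in (\ref{eq:D}) can be hard to compute, and the regression approach of \citet{liu} keeps its practical advantage.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The exact remainder (Lemma~\ref{lem})}

Consider the $k$th summand of $D(O;\eta^*)$. Take its mean given $(A,H_k,W)$ by (\ref{eq:factor}), and then integrate against the density $\pi_k$. Its mean given $W$ is thus
\[
\iint\frac{\pi_k}{\pi_k^*}\,c_k^*\,(f_k-f_k^*)\,dv_k\,dh_k=\int r_k\Delta_k\prod_{j\ne k}f_j^*\,du ,
\]
by the definition of $c_k^*$. This gives the first line below, and multiplying out $\prod_jf_j=\prod_j(f_j^*+\Delta_j)$ gives the second:
\begin{align*}
\P D(\cdot;\eta^*)&=\E\int\Big\{\prod_jf_j^*+\sum_kr_k\Delta_k\prod_{j\ne k}f_j^*\Big\}\,du,\\
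\theta&=\E\int\Big\{\prod_jf_j^*+\sum_k\Delta_k\prod_{j\ne k}f_j^*
+\sum_{|J|\ge2}\ \prod_{j\in J}\Delta_j\prod_{j\notin J}f_j^*\Big\}\,du .
\end{align*}
The hypothesis makes all these means and integrals absolutely convergent, which justifies the use of Fubini's theorem. Subtracting gives (\ref{eq:R}). \qed

\subsection{Asymptotic normality and efficiency (Theorem~\ref{thm})}

Write $\phi=\phi(\cdot;\eta)$ and $\hat\phi=\phi(\cdot;\hat\eta)$. Lemma~\ref{lem} with $\eta^*=\eta$ gives $\P\phi=0$, and (ii) gives $\P\phi^2<\infty$.

\paragraph{Efficiency.}
Let $d\P_t=(1+ts)\,d\P$, where $s$ is bounded, $\P s=0$ and $\epsilon=|t|\,\|s\|_\infty\le1/2$. For subvectors $B$ and $B'$ of $O$, the law of $B$ given $B'$ under $\P_t$ has density
\[
\frac{1+t\,\E(s\mid B,B')}{1+t\,\E(s\mid B')}\in[1-4\epsilon,\,1+4\epsilon]
\]
with respect to the same law under $\P$. Now apply Lemma~\ref{lem} with $\P_t$ as the true distribution and $\eta$, the nuisance parameter of $\P$, as the candidate. The display gives
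\[
|r_k-1|\le4\epsilon,\qquad|\Delta_k|\le4\epsilon\bar f_k ,
\]
where $\bar f_k$ is computed under $\P$. It also shows that passing to $\P_t$ multiplies each $\bar f_k$, and the law of $W$, by at most $3$, so the hypothesis of the lemma follows from (\ref{eq:exists}). Every term of (\ref{eq:R}) contains at least two errors, and $|f_k|\le\bar f_k$. Hence $|\P_tD(\cdot;\eta)-\theta(\P_t)|\le C\epsilon^2\bar\theta$, where $C$ depends only on $K$. Since $D(\cdot;\eta)=\theta+\phi$ and $\P_t\phi=t\,\P(\phi s)$, this says that
\[
\theta(\P_t)=\theta+t\,\P(\phi s)+O(t^2).
\]
Therefore $\phi$ is the efficient influence function, and the bound is $\P\phi^2=\zeta^2$.

\paragraph{Asymptotic normality.}
Let $\G_n=\sqrt n(\P_n-\P)$. As $\G_n$ vanishes on constants, (\ref{eq:defs}) and (i) give
\[
\sqrt n(\hat\theta_1-\theta)=\G_n\hat\phi+\sqrt n\,R(\eta,\hat\eta)=\sqrt n\,\P_n\phi+\G_n(\hat\phi-\phi)+o_P(1).
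\]
We use two standard properties of a Donsker class $\mathcal F$. First, $\sup_{g\in\mathcal F}|\G_ng|=O_P(1)$, because $\G_n$ converges weakly in $\ell^\infty(\mathcal F)$. This gives $\rho_n=O_P(n^{-1/2})$. Second, if random functions $\hat g\in\mathcal F$ satisfy $\P(\hat g-g)^2=o_P(1)$ for a fixed $g\in L_2(\P)$, then $\G_n(\hat g-g)=o_P(1)$ \citep[Lemma~19.24]{vdv}. When $\hat\eta$ is consistent, we apply this to $\hat\phi-\P\hat\phi$ and $\phi$ in the centered class, which has the same empirical process. We obtain $\rho_n=o_P(n^{-1/2})$, and the central limit theorem for $\sqrt n\,\P_n\phi$ gives the limit $N(0,\zeta^2)$. \qed

\section{Complements}\label{app:comp}

\subsection{Agreement with the original formulas}\label{app:match}

For categorical $Z$ and $M$, the $k$th summand of (\ref{eq:D}) is
\[
\sum_u\frac{I(A=a_k,H_k=h_k)}{\pi_k(h_k)}\,\{Y_kI(V_k=v_k)-f_k(h_k,v_k)\}\prod_{j\ne k}f_j .
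\]
Write $\pi_k$ as $p(a_k)$, $p(a_k)p(z\mid a_k)$ or $p(a_k)p(z\mid a_k)p(m\mid a_k,z)$, according to $H_k$. The summands are then, line by line, those that \citet[Appendix~A.3]{vo} give for $\E(Y'_{S_1})$, $\E(Y'_{S_2})$, $\E(Y''_{S_3})$ and $\E(Y_{S_3})$, at both true and estimated nuisance parameters. For $\E(Y_{S_0})$ and $\E(Y_{S_4})$, formula (\ref{eq:D}) is the usual augmented inverse probability weighted score. For $\E(Y_{S_1})$ it reads
\[
D=e+\frac{I(A=1)}{\pi_1}\{f_2(Z,M)-e\}+I(A=0)\,\omega(Z,M)\{Y-f_2(Z,M)\},
\]
where $e=\int f_1f_2\,du$ and $\omega=f_1/\pi_2$. By Bayes' rule $\omega=p(1\mid z,m)/\{p(1)p(0\mid z,m)\}$, which gives their formula.

In this last case their appendix also allows $e$ and $\omega$ to be fitted without estimating $f_1$. Theorem~\ref{thm} and its proof hold unchanged for this variant, because the efficiency argument evaluates $D$ only at $\eta$, and the normality argument uses only (\ref{eq:defs}). Its remainder also follows from Lemma~\ref{lem}, under the corresponding integrability. Given $(e^*,\pi_1^*,f_2^*,\omega^*)$, take $f_1^*=f_1$ and $\pi_2^*=f_1/\omega^*$, so that $\Delta_1=0$ and $r_2=\omega^*/\omega$. The variant equals $D(O;\eta^*)+\{1-I(A=1)/\pi_1^*\}(e^*-\int f_1f_2^*\,du)$. Its remainder is therefore
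\[
\E\Big\{\int(r_2-1)\Delta_2f_1\,du+(1-r_1)\Big(e^*-e+\int\Delta_2f_1\,du\Big)\Big\},
\]
which is again of second order.

\subsection{Consistency for categorical confounders and mediators}\label{app:cons}

Suppose that (ii) holds with Donsker class $\mathcal F$, that $Z$ and $M$ take finitely many values, and that $\hat\eta(W)\to\eta(W)$ in probability for a new observation $O$. The function $D$ is continuous in the finitely many nuisance values wherever the $\pi_k$ are positive. Hence $\hat g=D(\cdot;\hat\eta)-D(\cdot;\eta)$ satisfies $\hat g(O)\to0$ in probability, and so $\P(|\hat g|\wedge1)=o_P(1)$.

The function $\hat g$ lies in the class $\mathcal F-\phi+\mathbb R$. It is thus enough to show that any fixed sequence $g_n$ in this class with $\P(|g_n|\wedge1)\to0$ has $\Var(g_n)\to0$. A Donsker class is totally bounded in the standard deviation semimetric \citep[Section~2.1.2]{vdvw}. Every subsequence of $g_n-\P g_n$ therefore has a further subsequence converging in $L_2(\P)$ to some mean-zero $g$. Along it, the constants $-\P g_n$ converge to $g$ in probability, so $g$ is constant and hence zero. This gives $\Var(g_n)\to0$, and $\hat\eta$ is consistent. \qed

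\end{document}
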